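# On the Best Known-Plaintext Attacks to Compressed Sensing-Based Encryption: Sharp Distance Bounds for Every Plaintext

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing-based encryption with antipodal matrices, a plaintext-ciphertext pair reveals one subset sum of each secret row. Cambareri *et al.* counted the rows that match such a pair for a random plaintext, and found that few are close to the true one. We bound how close an attacker can get with any plaintext, assuming that the matrix has independent equiprobable entries, is independent of the plaintext, and is used once.

For weights in any abelian group, we prove that the expected Hamming distance between the true solution and a random solution is at least half the expected binary logarithm of the number of solutions, and we find all cases of equality. Equivalently, a linear measurement with entropy $H$ bits lowers the total squared error on $n$ uniform signs by at most $H$. An attacker who guesses the signs individually can do better. For integer plaintexts bounded by $L$, with $\log n\ll\log L\ll n$, the least possible expected number of wrong signs is
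$$\frac n2-(1+o(1))\sqrt{\frac{n\log_2L}{\pi\log_2(n/\log_2L)}}.$$
For class-upgrade attacks with independent sign flips, we give a linear error bound whose constant becomes optimal as the flip density tends to zero.

## I. Introduction

This paper concerns how well a secret row $A\in\{-1,1\}^n$ of a Compressed Sensing (CS) encoder can be approximated from a plaintext $x$ and the measurement $y=\sum_lA_lx_l$. Cambareri, Mangia, Pareschi, Rovatti and Setti [1] identified this Known-Plaintext Attack (KPA) with a subset-sum problem. For magnitudes $|x_l|$ drawn uniformly from $\{1,\dots,L\}$, they estimated the number of matching rows as $2^nL^{-1}\sqrt{3/(\pi n)}$. A separate computation, tabulated up to distance $15$, showed that few of those rows lie near the true one.

Two questions remain. The first is whether having many solutions forces them to be far from the true one, whatever the plaintext. The second is how much a favourable plaintext can help the attacker. The signals that CS acquires are highly structured, and a plaintext may even be chosen by the attacker, so the uniform model settles neither.

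We answer the first question with an exact inequality (Theorem 1). We answer the second asymptotically when $\log L=o(n)$ (Theorems 2 and 3). The constant is exact if $L$ is superpolynomial in $n$, and within a factor $\sqrt2$ otherwise. Both results are stronger than any bound that uses only the length of the ciphertext, because they exploit the linearity of the encoder.

Section II fixes the model. Section III states the results for an eavesdropper and for a second-class receiver, and Section IV evaluates them on the image example of [1]. The proofs are in the Appendices.

### A. Relation to Prior Work

Particular plaintexts have been analysed before. Powers of two reveal a whole row when the precision is unlimited [3], and Cho and Yu [4] consider both fully revealing and constant plaintexts. We optimise over all plaintexts of a given precision.

The closest general results concern lossy compression by linear maps over $\mathbb F_2$. For uniform bits, Ancheta [5] proved that it is optimal to disclose some coordinates and discard the others, a strategy called *time sharing*. Wu [6] recently extended this to biased bits, answering a question of Massey; see also [7] on binary sketches. Wu's proof bounds the entropy of each coset by a multiple of its radius. No such bound holds over the integers: the equation $\sum_lb_l=1$ has $n$ binary solutions at mutual distance $2$. Theorem 1 shows that, on average and under squared error, time sharing is still optimal for uniform bits over every abelian group. Under Hamming loss it is not optimal, and Theorem 2 gives the law that replaces it at low rates.

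For arbitrary integer weights, the best earlier bounds known to us are those valid for all encoders: the rate-distortion bound [8] and the entropic form of Chang's inequality [9]. Theorem 1 lowers the constant of the latter from $2\ln2$ to the optimal value $1$. Theorems 1 and 2 improve on the former by unbounded factors at high and low rates, respectively.

Several tools adapt earlier ideas:

- Lemma 1 was suggested by sensitivity and compression bounds for decision lists [10], [11].
- The use of the difference of two solutions is an entropic counterpart of sumset growth in the cube [12].
- Lemma 3 is a variance-drop argument of the kind used for Stam-type inequalities [13], [14].
- Lemma 4 uses the integral formula employed by Haagerup [15].

## II. Encryption by Compressed Sensing and Subset Sums

### A. The Planted Subset-Sum Problem

We write $\log$ for the binary logarithm, $h$ for the binary entropy function and $d$ for the Hamming distance. Entropies are in bits.

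**Definition 1** (Planted subset-sum problem). Let $u_1,\dots,u_n$ be known elements of an abelian group, and let $b\in\{0,1\}^n$ have independent entries with $\mathbb P[b_l=1]=\eta$. The attacker observes
$$S=\sum_{l=1}^nb_lu_l .$$
A *solution* is a binary vector with sum $S$, and $N$ is the number of solutions, including $b$. A *random solution* $b'$ is a conditionally independent copy of $b$ given $S$. An *estimator* is any function of $S$, with no limit on computation.

For $\eta=1/2$, the vector $b'$ is uniform among the solutions, and
$$H(b\mid S)=\mathbb E\log N=n-H(S).$$
In this case we put
$$\varepsilon_l=2b_l-1,\qquad M_l=\mathbb E[\varepsilon_l\mid S],\qquad \Delta_l=\mathbb EM_l^2,\qquad a_l=\mathbb E|M_l|.$$
The errors of a random solution, of the best real estimator and of the best binary estimator are given by
$$2\,\mathbb E\,d(b,b')=\min_{\hat\varepsilon}\mathbb E\|\varepsilon-\hat\varepsilon\|_2^2=\sum_l(1-\Delta_l),\qquad \min_{\hat b}\mathbb E\,d(b,\hat b)=\sum_l\frac{1-a_l}2. \tag{1}$$

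### B. Attack Models and Assumptions

The plaintext $x\in\{-L,\dots,L\}^n$, with $L\ge1$, is fixed independently of the matrix. The matrix is used once and has independent equiprobable entries, so its rows can be treated separately. Weaknesses of a particular pseudo-random generator are outside this model.

The eavesdropper, Eve, faces Definition 1 with $\eta=1/2$, $u_l=x_l$, $\varepsilon=A$ and $S=(y+\sum_lx_l)/2$. The maximum-entropy bound for integer variables [8] gives
$$H(S)\le\tfrac12\log\!\Big(2\pi e\big(\tfrac{nL^2}4+\tfrac1{12}\big)\Big)\le B+1.3,\qquad B:=\log(L\sqrt n). \tag{2}$$

In the two-class scheme [1], [2], the second-class receiver, Steve, knows a row $A^{(0)}$. The true row has entries $A^{(0)}_l(1-2b_l)$. We model the flips $b_l$ as independent with probability $\eta$, rather than fixed in total number. If Steve is told the number of flips in the row, as in [1], he faces Definition 1 with $u_l=(-A^{(0)}_lx_l,\,1)\in\mathbb Z^2$.

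## III. Known-Plaintext Attacks

### A. Eavesdropper's Attack by a Random Solution

The experiments of [1] attack each row by drawing a random solution. The first theorem bounds the accuracy of this attack.

**Theorem 1** (Distance of a random solution). *Let $\eta=1/2$. For every $n$ and all weights in any abelian group,*
$$\mathbb E\,d(b,b')\ \ge\ \tfrac12\,\mathbb E\log N. \tag{3}$$
*Equivalently, $\sum_l\Delta_l\le H(S)$, or again $\mathbb E\|\varepsilon-\hat\varepsilon\|_2^2\ge n-H(S)$ for every real estimator $\hat\varepsilon$. Equality holds in (3) if and only if the non-zero weights have distinct subset sums.*

Theorem 1 is proved in Appendix A. Taking the group $\mathbb R^m$ shows that it applies to noiseless measurements of a sign vector by any real matrix.

For Eve, let $L<2^n$. By (2), and by the plaintext $(1,2,4,\dots,2^{\lfloor\log L\rfloor},0,\dots,0)$,
$$\frac{n-\log L-\frac12\log n-1.3}2\ \le\ \min_x\mathbb E\,d(b,b')\ \le\ \frac{n-\lfloor\log L\rfloor-1}2 .$$

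Since $1-\Delta_l\le1-a_l^2\le2(1-a_l)$, Theorem 1 also gives
$$\mathbb E\,d(b,\hat b)\ge\tfrac14\,\mathbb E\log N \tag{4}$$
for every binary estimator. If $\mathbb E\log N=\kappa n$, the error rate is therefore at least $\kappa/4$, while time sharing attains $\kappa/2$. Non-linear encoders can approach $h^{-1}(\kappa)$, which is asymptotic to $\kappa/\log(1/\kappa)$ as $\kappa\to0$.

An easier companion result relates the two quantities computed in [1].

**Proposition 1** (Expected solution counts). *Let $\eta=1/2$, and let the weights be fixed or drawn independently of $b$. Let $\mathcal S=\mathbb EN$, and let $\mathcal S^{(j)}$ be the expected number of solutions at distance $j$ from $b$. Then*
$$\sum_jj\,\mathcal S^{(j)}\ \ge\ \tfrac12\,\mathcal S\log\mathcal S .$$

### B. Eavesdropper's Optimal Guess

Eve need not output a solution. She can instead guess each sign by its posterior majority, and she then gains more from weak information on many signs than from full information on a few. For a linear encoder, however, weak information costs an extra logarithmic factor in entropy. Define
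$$\theta(\Delta)=\frac{\Delta\ln(1/\Delta)}{1-\Delta}=\int_0^1\frac{\Delta\,dp}{\Delta+p(1-\Delta)},\qquad\theta(0)=0,\quad\theta(1)=1 .$$
The function $\theta$ is increasing, and $\theta(\Delta)/\Delta$ is decreasing.

**Proposition 2** (Cost of weak information). *For $\eta=1/2$ and all weights in any abelian group,*
$$\sum_l\theta(\Delta_l)\le2\ln2\cdot H(S).$$

Combining this with a central-limit estimate gives the exact constant for Hamming loss.

**Theorem 2** (Low-rate law). *For every $\gamma>0$ there is $a_*>0$ with the following property. Let $\eta=1/2$, and let $n$, the abelian group and the weights be arbitrary. If some estimator has $\mathbb E\,d(b,\hat b)\le(1-a)n/2$ with $0<a\le a_*$, then*
$$H(S)\ \ge\ \Big(\frac\pi4-\gamma\Big)\,n\,a^2\log\frac1{a^2}.$$
*The constant $\pi/4$ cannot be increased.*

In comparison, the necessary rate is of order $a^2$ for unrestricted encoders, and equals $a$ for encoders that are linear over $\mathbb F_2$.

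Define Eve's largest gain over blind guessing by
$$\Gamma(n,L)=\max_{x\in\{-L,\dots,L\}^n}\ \max_{\hat b}\ \Big(\frac n2-\mathbb E\,d(b,\hat b)\Big).$$

**Theorem 3** (The most revealing plaintexts). *Let $n\to\infty$ with $B=\log(L\sqrt n)=o(n)$. Then*
$$\frac1{\sqrt2}-o(1)\ \le\ \Gamma(n,L)\Big/\sqrt{\frac{nB}{\pi\log(n/B)}}\ \le\ 1+o(1).$$
*The ratio tends to $1$ in each of the following cases:*

1. *$\log L/\log n\to\infty$;*
2. *$L=n^{j/2+o(1)}$ and $L/n^{j/2}\to\infty$, for a fixed integer $j\ge0$.*

The proofs are in Appendix B. The plaintexts that attain these gains are piecewise constant, with blocks of equal length and heights $1,Q,Q^2,\dots$. The attack reads the block sums from the digits of $y/2$ in base $Q$. In cases 1 and 2, no other plaintext and no amount of computation improves on this to first order.

### C. Class-Upgrade Attack

**Theorem 4** (Residual error of a second-class receiver). *Let $0<\eta\le1/2$. For all weights in any abelian group and every binary estimator,*
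$$\mathbb E\,d(b,\hat b)\ \ge\ \frac{nh(\eta)-H(S)}{C_\eta},\qquad C_\eta=\frac{h(\eta)}{\eta(1-\eta)}+1.07\sqrt\eta .$$
*No constant smaller than $h(\eta)/\eta$ can replace $C_\eta$.*

Theorem 4 is proved in Appendix C. The ratio of $C_\eta$ to $h(\eta)/\eta$ tends to $1$ as $\eta\to0$. It is below $1.06$ at the density $\eta=0.03$ used in [1]. Over $\mathbb F_2$, Wu [6] obtains exactly $h(\eta)/\eta$. Theorem 4 extends that bound, with this small loss, to all abelian groups, and in particular to Steve's problem. It improves on the rate-distortion bound by an unbounded factor as $H(S)/n$ approaches $h(\eta)$. For short ciphertexts the rate-distortion bound is the better one.

## IV. Numerical Examples

Take the image block of [1], with $n=4096$ and $L=128$. The first inequality in (2) gives $H(S)\le14.05$. The table lists expected numbers of wrong signs per row; blind guessing gives $2048$.

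| Attack | Lower bound for any encoder | Our lower bound, every plaintext | Attained by a plaintext |
|---|---|---|---|
| Random solution | $2038.2$, by [9] | $2040.9$ | $2044$ (powers of two) |
| Optimal guess | $1906$, by [8] | $1995$ | about $2022.5$ (constant) |

The value $1995$ follows from Proposition 2. Let $g(s)=s^2\ln(1/s^2)$, which is convex on $[0,e^{-3/2}]$. Its tangent at $s=0.0255$ has a negative intercept and a slope between $0$ and $0.33$. This tangent lies below $\theta(s^2)$ on all of $[0,1]$. Indeed, $\theta(s^2)\ge g(s)$, and for $s\ge e^{-3/2}$ we have $\theta(s^2)/s=t/\sinh t>0.7$ with $t=\ln(1/s)$.

Since $a_l^2\le\Delta_l$ and $4096\,g(0.0255)>2\ln2\cdot14.05$, it follows that $\sum_la_l\le0.0255\,n$. Equation (1) then gives the stated bound.

## V. Conclusion

For independent antipodal matrices used once, the size of the solution set controls its distance from the true row for every plaintext, with the optimal constant $1/2$. The optimal guess follows a different law, which block plaintexts attain to first order when $\log n\ll\log L\ll n$. We have not determined the exact Hamming trade-off at intermediate rates, the constant in Theorem 3 for the remaining polynomial values of $L$, or the best constant in Theorem 4.

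## Appendix A: Proofs on the Distance of a Random Solution

Let $v=b'-b\in\{-1,0,1\}^n$ and $q_l=\mathbb P[b_l=1\mid S]$. Write $\bar q=1-q$, and let $b_{-l}$ be $b$ without its $l$-th entry. The function
$$\Psi(s,t)=(s+t)\,h\Big(\frac s{s+t}\Big)$$
is homogeneous of degree one and increasing in each variable. The standard inequality $h(p)\le2\sqrt{p\bar p}$ gives $\Psi(s,t)\le2\sqrt{st}$.

As $S$ is a function of $b$,
$$H(b\mid S)=I(b;v\mid S)+H(b\mid v,S)\le I(b;v)+H(b\mid v,S). \tag{5}$$
Lemmas 1 and 2 bound the first term on the right, and Lemma 3 is used for the second.

For a given $l$ and $\beta\in\{0,1\}$, define the following function of $b_{-l}$:
$$T_\beta=\mathbb P[v_l=0\mid b_l=\beta,\ b_{-l}].$$
Its dependence on $l$ is left implicit.

**Lemma 1.** *For $0<\eta<1$,*
$$I(b;v)\le\sum_l\big(h(\eta)-\mathbb E\Psi(\bar\eta T_0,\eta T_1)\big).$$

**Proof.** The bits are independent, so the chain rule gives
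$$I(b;v)\le\sum_l\big(h(\eta)-H(b_l\mid v,b_{-l})\big).$$
Given $b$, the law of $v$ is proportional to $(\eta/\bar\eta)^{\sum_iv_i}$ on the set
$$\Big\{v:\ b+v\in\{0,1\}^n,\ \sum_iv_iu_i=0\Big\}.$$
The part of this set with $v_l=0$ does not depend on $b_l$. Hence, given $b_{-l}$ and the event $v_l=0$, the vector $v$ is independent of $b_l$. If $v_l\ne0$, then $v_l$ determines $b_l$. It follows that $H(b_l\mid v,b_{-l})=\mathbb E\Psi(\bar\eta T_0,\eta T_1)$. ∎

From here until Appendix C we take $\eta=1/2$.

**Lemma 2.** *For each $l$, with $\Delta=\Delta_l$,*
$$1-\mathbb E\Psi\Big(\frac{T_0}2,\frac{T_1}2\Big)\le\frac{1-\Delta}2+\frac{\theta(\Delta)-\Delta}2 .$$
*The inequality is strict if $0<\Delta<1$.*

**Proof.** Put $T=T_{b_l}$, the posterior probability of the true value of $b_l$. Given $S$, it equals $q_l$ with probability $q_l$, and $\bar q_l$ otherwise. Thus $\mu:=\mathbb ET=(1+\Delta)/2$. With
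$$J(s,t)=\frac{s\log s+t\log t}2-\frac{s+t}2\log\frac{s+t}2\ \ge0,$$
we have $\Psi(s/2,t/2)=(s+t)/2-J(s,t)$. It is therefore enough to show
$$\mathbb EJ(T_0,T_1)\le R:=\frac{\theta(\Delta)-\Delta}2 .$$
With $w=1-\Delta$, two expansions of $R$ are
$$R=\frac w4-\frac12\sum_{k\ge2}\frac{w^k}{k(k+1)}=\frac\Delta2\sum_{k\ge1}\frac{w^k}{k+1}, \tag{6}$$
the second being valid for $\Delta>0$.

*Case $w\le1/2$.* For $t\ge s$, the function $J(s,t)$ increases with $t$. Hence $J(T_0,T_1)\le J(T_0,1)+J(T_1,1)$. Taking expectations gives $\mathbb EJ\le\mathbb E\varphi(1-T)$, where
$$\varphi(p)=2J(1-p,1)=\sum_{k\ge2}c_kp^k,\qquad c_k=\frac{1-2^{1-k}}{k(k-1)\ln2}.$$
The $c_k$ are positive and sum to $\varphi(1)=1$. Moreover, $c_2<0.361<3/8$ and $c_2+c_3+c_4<0.647<2/3$. Moving weight to lower powers gives, on $[0,1]$,
$$\varphi(p)\le\tfrac38p^2+\tfrac7{24}p^3+\tfrac13p^5 .$$

Let $U=q_l\bar q_l$, so that $\mathbb EU=w/4\le1/8$. The second, third and fifth moments of $1-T$ given $S$ are $U$, $U(1-2U)$ and $U(1-4U+2U^2)$. Therefore
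$$\mathbb EJ\le\mathbb E\Big[U-\tfrac{23}{12}U^2+\tfrac23U^3\Big].$$
This polynomial is concave on $[0,1/4]$. Jensen's inequality and $w/4\le1/8$ give
$$\mathbb EJ\le\frac w4-\frac{11}{96}w^2 .$$
By (6), the ratio $(w/4-R)/w^2$ increases with $w$. At $w=1/2$ it equals $\frac32-2\ln2<0.1138<\frac{11}{96}$. Thus $\mathbb EJ\le R$, strictly if $w>0$.

*Case $\Delta\le1/2$.* Convexity of $t\ln t$ gives
$$\ln2\cdot\mathbb EJ\le\mathbb E[T\ln2T]-\mu\ln2\mu .$$
We have $\mathbb E[T\ln2T\mid S]=F(M_l)/4$, where
$$F(m)=(1+m)^2\ln(1+m)+(1-m)^2\ln(1-m).$$
Since $F(0)=F'(0)=0$ and $F''(m)=6+2\ln(1-m^2)\le6-2m^2$, we get $F(m)\le3m^2-m^4/6$. We also have $\mathbb EM_l^4\ge\Delta^2$ and $(1+\Delta)\ln(1+\Delta)\ge\Delta+\Delta^2/2-\Delta^3/6$. Together these give
$$\ln2\cdot\mathbb EJ\le\frac\Delta4-\frac{7\Delta^2}{24}+\frac{\Delta^3}{12}\le\frac{\Delta w}4 .$$
On the other hand, (6) and $w\ge1/2$ give
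$$R\ge\Delta w\Big(\frac14+\frac1{12}+\frac1{32}\Big)=\frac{35}{96}\Delta w .$$
As $1/(4\ln2)<0.361<35/96$, we obtain $\mathbb EJ\le R$, strictly if $\Delta>0$. ∎

For a set $C$ of indices not containing $l$, put
$$Y_l(C)=b_lu_l+\sum_{i\in C}b_iu_i,\qquad M_l(C)=\mathbb E[\varepsilon_l\mid Y_l(C)],\qquad\Delta_l(C)=\mathbb EM_l(C)^2 .$$
Given an ordering of the indices, let $P_l$ and $C_l$ be the sets of indices before and after $l$. Subtracting the known terms from $S$ shows that
$$\mathbb E[\varepsilon_l\mid S,b_{P_l}]=M_l(C_l). \tag{7}$$

**Lemma 3.** *For a uniformly random ordering, $\mathbb E\,\Delta_l(C_l)\ge\theta(\Delta_l)$.*

**Proof.** Assume $\Delta=\Delta_l>0$. Let $C$ contain each index other than $l$ independently with probability $p$, and set
$$f_C=\mathbb E\big[M_l\mid b_i,\ i\in C\cup\{l\}\big].$$
Since $M_l$ is a function of the sum $S$, the variable $f_C$ is a function of $Y_l(C)$.

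Expand $M_l$ in the orthonormal basis of products of the $\varepsilon_i$. The constant coefficient is $0$, the coefficient of $\varepsilon_l$ is $\Delta$, and the squared coefficients sum to $\Delta$. Every other product involves an index different from $l$, so it survives in $f_C$ with probability at most $p$. Averaging over $C$ as well as $b$, we get
$$\mathbb Ef_C^2\le\Delta^2+p(\Delta-\Delta^2),\qquad\mathbb E[M_l(C)f_C]=\mathbb E[\varepsilon_lf_C]=\Delta .$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\,\Delta_l(C)\ge\frac\Delta{\Delta+p(1-\Delta)} .$$
A random ordering can be generated by independent uniform labels. Then $C_l$ has the law of $C$ with $p$ uniform on $[0,1]$, and integrating over $p$ proves the claim. ∎

**Proof of Theorem 1.** Fix an ordering. Since $v$ and $b_{P_l}$ determine $b'_{P_l}$,
$$H(b\mid v,S)\le\sum_lH(b_l\mid v_l,S,b_{P_l},b'_{P_l}).$$
Given $(S,b_{P_l},b'_{P_l})$, the bits $b_l$ and $b'_l$ are independent. Their means are $r=\mathbb P[b_l=1\mid S,b_{P_l}]$ and $r'=\mathbb P[b'_l=1\mid S,b'_{P_l}]$. The $l$-th term is therefore
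$$\mathbb E\Psi(rr',\bar r\bar r')\le2\,\mathbb E\sqrt{r\bar r\,r'\bar r'}\le\mathbb E[r\bar r+r'\bar r']=\frac{1-\Delta_l(C_l)}2,$$
where the last step uses (7). Averaging over the ordering and applying Lemma 3,
$$H(b\mid v,S)\le\sum_l\frac{1-\theta(\Delta_l)}2 .$$
Insert this bound and Lemmas 1 and 2 into (5). The terms in $\theta$ cancel:
$$H(b\mid S)\le\sum_l\Big(\frac{1-\Delta_l}2+\frac{\theta(\Delta_l)-\Delta_l}2+\frac{1-\theta(\Delta_l)}2\Big)=\sum_l(1-\Delta_l).$$
By (1), this proves all three forms of the inequality.

If equality holds, Lemma 2 forces every $\Delta_l$ to be $0$ or $1$. Let $Z=\{l:\Delta_l=0\}$. The bits outside $Z$ are determined by $S$, so their weights have distinct subset sums. Equality also gives $H(b_Z\mid S)=|Z|$. Flipping one bit in $Z$ therefore preserves $S$, so $u_l=0$ for $l\in Z$.

Conversely, suppose the non-zero weights have distinct subset sums. Then both sides of (3) equal half the number of zero weights. ∎

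**Proof of Proposition 1.** Fix the weights. In this proof only, let $(b,b')$ be uniform among the $2^n\mathcal S$ ordered pairs with equal sums. Their mean distance is $D=\sum_jj\,\mathcal S^{(j)}/\mathcal S$. Given $S$, they are still independent uniform solutions, so
$$H(b\mid S)=H(b'\mid b)=n+\log\mathcal S-H(b)\ge\log\mathcal S .$$
Given $v$, the vector $b$ is uniform on a subcube of dimension $n-d(b,b')$. Hence $I(b;v)\le D$. Also
$$H(b\mid v,S)\le\sum_l\mathbb E\Psi(q_l^2,\bar q_l^2)\le\sum_l2\,\mathbb E q_l\bar q_l=D .$$
Now (5) gives $\log\mathcal S\le2D$. The case of random weights follows from the convexity of $t\log t$. ∎

## Appendix B: Proofs on the Optimal Guess

**Proof of Proposition 2.** For any ordering, the chain rule, (7) and Pinsker's inequality give
$$H(S)=\sum_lI(b_l;S\mid b_{P_l})\ge\frac1{2\ln2}\sum_l\Delta_l(C_l).$$
Average over the ordering and apply Lemma 3. ∎

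**Lemma 4.** *Let $k>r\ge1$ be integers. Partition the indices other than $l$ into sets $D_1,\dots,D_k$, possibly empty, and let $V=\sum_j\Delta_l(D_j)$. Then*
$$(k-r)\,a_l\le\Big(\sqrt{2/\pi}+2r^{-1/4}\Big)\sqrt V+V .$$

**Proof.** Let $f=\operatorname{sign}M_l$, $X_j=M_l(D_j)$ and $\delta_j=\mathbb EX_j^2$. The sum $S$ equals $Y_l(D_j)$ plus a term independent of $(b_l,Y_l(D_j))$. Hence
$$a_l=\mathbb E[\varepsilon_lf]=\mathbb E[X_jf]\qquad\text{for every }j .$$
In particular, we may assume $V>0$. Discard the $r$ indices with the largest $\delta_j$, and let $K$ be the remaining set. Then $\delta_j\le V/r$ on $K$, and
$$(k-r)a_l\le\mathbb E\Big|\sum_{j\in K}X_j\Big| .$$

Complementing all bits negates $X_j$, so its law $\sigma_j$ is symmetric. Given $\varepsilon_l$, the $X_j$ are independent with laws $(1+\varepsilon_lm)\,\sigma_j(dm)$. Given also $|X_j|=m>0$, the sign of $X_j$ equals $\varepsilon_l$ with probability $(1+m)/2$. Reversing that sign on an event of conditional probability $m/2$ makes it fair. Doing so independently for each $j$ yields independent variables $\xi_j\sim\sigma_j$ with $\mathbb E|X_j-\xi_j|=\delta_j$. Thus
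$$(k-r)a_l\le V+\mathbb E\Big|\sum_{j\in K}\xi_j\Big|=V+\frac2\pi\int_0^\infty\frac{1-\prod_{j\in K}\mathbb E\cos(t\xi_j)}{t^2}\,dt .$$

For $t\le t_0:=r^{1/4}/\sqrt V$, put $z_j=\delta_jt^2/2\le r^{-1/2}/2$. Then
$$\mathbb E\cos(t\xi_j)\ge1-z_j\ge e^{-z_j-z_j^2}.$$
The product is therefore at least $e^{-\sigma^2t^2/2}$, with $\sigma^2=(1+r^{-1/2}/2)V$. By comparison with a Gaussian variable, the range $t\le t_0$ contributes at most $\sigma\sqrt{2/\pi}$. The range $t>t_0$ contributes at most $4/(\pi t_0)$. These two contributions sum to at most $(\sqrt{2/\pi}+2r^{-1/4})\sqrt V$. ∎

**Proof of Theorem 2.** Fix $1<c'<c<\pi/2$ with $c'/2\ge\pi/4-\gamma$. Choose $r$, and then $k$, so that
$$k-r>\big(\sqrt{2/\pi}+2r^{-1/4}\big)\sqrt c\,k .$$
Next choose $\alpha\in(0,e^{-3/2}]$ so small that, for $0<s\le\alpha$,
$$(k-r)s>\big(\sqrt{2/\pi}+2r^{-1/4}\big)\sqrt c\,ks+ck^2s^2,\qquad c\ln\frac1{ck^2s^2}\ge c'\ln\frac1{s^2}.$$
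The second condition implies $ck^2s^2<1$. Put $s_l=\min(a_l,\alpha)$. By the first condition, every partition in Lemma 4 has $V\ge ck^2s_l^2$. The monotonicity of $\theta(\Delta)/\Delta$ and of $\theta$ then gives
$$\sum_j\theta(\Delta_l(D_j))\ge\theta(\min(V,1))\ge\theta(ck^2s_l^2)\ge c'k^2g(s_l), \tag{8}$$
where $g(s)=s^2\ln(1/s^2)$.

Colour the $n$ indices independently and uniformly with $k$ colours, and call the classes $E_1,\dots,E_k$. Adding an independent summand cannot lower entropy. Proposition 2, applied to the sum over $E_j$, therefore gives
$$2\ln2\cdot H(S)\ge\sum_{l\in E_j}\theta\big(\Delta_l(E_j\setminus\{l\})\big).$$
Average over $j$ and over the colouring. The colour of $l$ is uniform and independent of the other colours, so (8) yields
$$2\ln2\cdot H(S)\ge\frac1{k^2}\sum_l\mathbb E\sum_j\theta\big(\Delta_l(E_j\setminus\{l\})\big)\ge c'\sum_lg(s_l).$$

The function $g$ is increasing and convex on $[0,\alpha]$, with $g(0)=g'(0)=0$. Choose $a_*\in(0,\alpha]$ with $g'(a_*)\le g(\alpha)$. For $a\le a_*$, the tangent to $g$ at $a$ lies below $g(\min(s,\alpha))$ for all $s\in[0,1]$. By (1), the hypothesis gives $\sum_la_l\ge na$. Hence $\sum_lg(s_l)\ge ng(a)$, which proves the bound.

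For sharpness, take all weights equal to $1\in\mathbb Z$ and let $n\to\infty$. Guessing every sign by the majority gives $a=\mathbb E|\sum_l\varepsilon_l|/n\sim\sqrt{2/(\pi n)}$. At the same time, $H(S)\sim\frac12\log n\sim\frac\pi4na^2\log(1/a^2)$. ∎

**Proof of Theorem 3.** *Upper bound.* Fix $\delta>0$ and put
$$a=2(1+\delta)\sqrt{\frac B{\pi n\log(n/B)}} .$$
Then $a\to0$ and $\frac\pi4na^2\log(1/a^2)\sim(1+\delta)^2B$. Since $B\to\infty$, Theorem 2 and (2) rule out a gain of $an/2$ for large $n$.

*Construction.* Take integers $D\ge1$ and $Q\ge2$ with $Q^{D-1}\le L$, and let $k=2\lfloor n/(2D)\rfloor$. Let $x$ consist of $D$ blocks of length $k$ with values $1,Q,\dots,Q^{D-1}$, followed by zeros. Let $Z_i$ be half the sum of the signs in block $i$. This is an integer with mean $0$ and variance $k/4$, and $y/2=\sum_{i=0}^{D-1}Q^iZ_i$.

To estimate $Z_i$, round $y/(2Q^i)$ to the nearest integer and reduce it modulo $Q$ into $[-Q/2,Q/2)$. The result is correct unless $|\sum_{t<i}Q^{t-i}Z_t|\ge1/2$ or $|Z_i|\ge Q/2$. By Chebyshev's inequality, the failure probability is at most
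$$\frac k{Q^2-1}+\frac k{Q^2}\le\frac{3k}{Q^2}.$$
Guess every entry of block $i$ to be the sign of this estimate, breaking ties arbitrarily. By the Cauchy–Schwarz inequality, the expected gain on the block is at least $\mathbb E|Z_i|-\sqrt3\,k/Q$. Since $\mathbb E|Z_i|\sim\sqrt{k/(2\pi)}$,
$$\Gamma(n,L)\ge(1-o(1))\sqrt{\frac{Dn}{2\pi}}\qquad\text{whenever }k\to\infty\text{ and }k/Q^2\to0. \tag{9}$$
For $D=1$ we may take $Q$ arbitrarily large, so (9) always applies.

*Choice of parameters.* In case 1, let $\rho=n/B$, $Q=\lceil\sqrt\rho\,\log\rho\rceil$ and $D=1+\lfloor\log L/\log Q\rfloor$. Then $D\sim2B/\log\rho$ and $k\sim\frac12\rho\log\rho$. So (9) applies and matches the upper bound.

In case 2, let $D=j+1$, with $Q=\lfloor L^{1/j}\rfloor$ if $j\ge1$. Then $k/Q^2\to0$ and $2B/\log(n/B)\to D$, so the bounds again match.

For the general lower bound we may pass to a subsequence along which $\log L/\log n\to\lambda\in[0,\infty]$. The value $\lambda=\infty$ is case 1. Otherwise take $D=\max(1,\lceil2\lambda\rceil)$, with $Q=\lfloor L^{1/(D-1)}\rfloor$ if $D>1$. Then (9) applies, and $2B/\log(n/B)\to1+2\lambda\le2D$. ∎

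## Appendix C: Proof on the Class-Upgrade Attack

**Proof of Theorem 4.** Put $K=h(\eta)/(\eta\bar\eta)$. By the monotonicity and homogeneity of $\Psi$,
$$\Psi(\bar\eta T_0,\eta T_1)\ge h(\eta)\min(T_0,T_1)\ge h(\eta)\big(1-(1-T_0)-(1-T_1)\big).$$
Since $b_{-l}$ is independent of $b_l$, we have $\mathbb E(1-T_0)=\mathbb E[q_l\bar q_l]/\bar\eta$ and $\mathbb E(1-T_1)=\mathbb E[q_l\bar q_l]/\eta$. Lemma 1 thus gives $I(b;v)\le K\sum_l\mathbb Eq_l\bar q_l$. Also $H(b\mid v,S)\le\sum_lH(b_l\mid v_l,S)$. By (5),
$$H(b\mid S)\le\sum_l\mathbb E\big[Kq_l\bar q_l+\Psi(q_l^2,\bar q_l^2)\big].$$

Let $z=\min(q_l,\bar q_l)$. For $s+t\le1$ we have $\Psi(s,t)\le s\log(e/s)$. In addition,
$$K=\frac{\log(1/\eta)}{\bar\eta}+\frac{\log(1/\bar\eta)}\eta\ge\log\frac e\eta .$$
The expression in brackets is therefore at most
$$Kz(1-z)+z^2\log\frac e{z^2}\le z\Big(K+z\log\frac\eta{z^2}\Big)\le z\Big(K+\frac{2\log e}e\sqrt\eta\Big)\le C_\eta z .$$
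Here we used that $z\log(\eta/z^2)$ is largest at $z=\sqrt\eta/e$. Every estimator makes at least $\sum_l\mathbb E\min(q_l,\bar q_l)$ errors on average, and $H(b\mid S)=nh(\eta)-H(S)$. This proves the bound.

Finally, take the integer weights $(1,2,\dots,2^{t-1},0,\dots,0)$ with $t<n$. Then $H(b\mid S)=(n-t)h(\eta)$, and the optimal estimator makes $(n-t)\eta$ errors on average. The constant must therefore be at least $h(\eta)/\eta$. ∎

## References

[1] V. Cambareri, M. Mangia, F. Pareschi, R. Rovatti and G. Setti, "On known-plaintext attacks to a compressed sensing-based encryption: A quantitative analysis," *IEEE Trans. Inf. Forensics Security*, vol. 10, no. 10, pp. 2182–2195, 2015.

[2] V. Cambareri, M. Mangia, F. Pareschi, R. Rovatti and G. Setti, "Low-complexity multiclass encryption by compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[3] L. Y. Zhang, K.-W. Wong, Y. Zhang and J. Zhou, "Bi-level protected compressive sampling," arXiv:1406.1725.

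[4] W. Cho and N. Y. Yu, "Secure and efficient compressed sensing based encryption with sparse matrices," arXiv:1903.05436.

[5] T. C. Ancheta, Jr., "Bounds and techniques for linear source coding" (Ph.D. thesis abstract), *IEEE Trans. Inf. Theory*, vol. 24, no. 2, p. 276, 1978.

[6] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[7] R. D. H. Cung, A. Girish and E. Telatar, "On the optimality of truncation among binary linear sketches," arXiv:2611.03979, 2026.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] R. Impagliazzo, C. Moore and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, vol. 28, 2014.

[10] R. B. Boppana, "The average sensitivity of bounded-depth circuits," *Inf. Process. Lett.*, vol. 63, 1997.

[11] S. Lovett, K. Wu and J. Zhang, "Decision list compression by mild random restrictions," in *Proc. ACM STOC*, 2020.

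[12] D. Hajela and P. Seymour, "Counting points in hypercubes and convolution measure algebras," *Combinatorica*, vol. 5, 1985.

[13] A. Kagan, "A discrete version of the Stam inequality and a characterization of the Poisson distribution," *J. Statist. Plann. Inference*, vol. 92, 2001.

[14] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, no. 7, 2007.

[15] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Math.*, vol. 70, 1981.
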